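\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate,algorithm,algorithmic}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\grad}{\nabla}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Stochastic Steffensen Methods Square the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the $O((n+\kappa^2)\log(1/\varepsilon))$ complexity bound for the stochastic Steffensen methods of Zhao, Lai, and Lim be lowered by a sharper analysis or by better tuning? For strongly convex sums of $n$ smooth convex functions, with large condition number $\kappa$ and $\kappa\le n\le\kappa^2$, it cannot. The worst-case cost of reducing the expected objective gap by a factor $\varepsilon$ is $\Theta(\kappa^2\log(1/\varepsilon))$ under the best tuning, with or without the Barzilai--Borwein step size. The tuning may use $n$, $\kappa$, and $\varepsilon$, but not the scale of the objective, to choose the batch size, the inner loop size, and an arbitrary function that converts the Steffensen quotient into a learning rate. For $n>\kappa^2$ only a logarithmic factor can be saved. The main example is a function of three variables on which the iterates spiral down a cone while every Steffensen probe hits a stiff wall outside it. If the summands may be nonconvex and $n\ge\kappa^2$, the exact answer has $\kappa^3$ in place of $\kappa^2$. For convex quadratic summands, in contrast, we improve the bound to $O(n^{1/3}\kappa^{4/3}\log\kappa\,\log(1/\varepsilon))$ when $\kappa\le n\le\kappa^2$.
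\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Every outer iteration of the stochastic variance reduced gradient method (SVRG) \cite{JZ} needs a learning rate $\eta_k$. With $g_k=\grad f(x_k)$ and a damping factor $c>0$, three ways to choose it are
\begin{gather*}
\text{fixed:}\quad \eta_k=\frac{c}{L},\qquad\qquad
\text{Barzilai--Borwein:}\quad \eta_k=c\,\frac{\|x_k-x_{k-1}\|^2}{(g_k-g_{k-1})^\tp(x_k-x_{k-1})},\\
\text{Steffensen:}\quad \eta_k=c\,\frac{\beta_k\|g_k\|^2}{[\grad f(x_k+\beta_kg_k)-g_k]^\tp g_k}.
\end{gather*}
The first requires the smoothness constant $L$. On a $\mu$-strongly convex sum of $n$ convex functions it needs $O((n+\kappa)\log(1/\varepsilon))$ gradients, where $\kappa=L/\mu$. The second comes from \cite{BB,Tan}. The third was proposed by Zhao, Lai, and Lim \cite{ZLL}, with $\beta_k=1$ (SSM) or with $-\beta_k$ the Barzilai--Borwein step size (SSBB). In one variable the underlying deterministic iterations have orders $2$ and $1+\sqrt2$; see also Traub \cite{Traub}.

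The complexity bound in \cite{ZLL} is $O((n+\kappa^2)\log(1/\varepsilon))$. The extra $\kappa$ appears because the Steffensen quotient is only known to lie in $[1/L,1/\mu]$. The damping must be safe at the upper end of this interval, while progress is estimated at the lower end. This looks wasteful, since a quotient near $1/L$ reports high curvature along the gradient, which normally means that the gradient is about to shrink. The authors themselves present the bound as a conservative one. We show that it is sharp.

For large $\kappa$, and with error measured in expectation as in \cite{ZLL}, we prove the following.
\begin{enumerate}[\upshape (i)]
\item For convex summands, the optimally tuned worst-case complexity is
\[
\Theta\Bigl(n+\frac{n\log(1/\varepsilon)}{\log(1+n/\kappa^2)}\Bigr),
\]
which is $\Theta(\kappa^2\log(1/\varepsilon))$ when $n\le\kappa^2$. This holds for SSM for all $n$ and for SSBB for $n\ge\kappa$. The learning rate may be any function of the quotient chosen without knowing the scale of $f$, so clipping or regularizing the quotient does not help (Theorem~\ref{thm:main}).
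\item For $n\ge\kappa$, the lower bound $\Omega(\kappa^2\log(1/\varepsilon))$ persists when the batch size, the inner loop size, and a damping factor $c\le1/2$ follow any prescribed schedule (Theorem~\ref{thm:schedule}).
\item If the summands may be nonconvex, as the stated assumption of \cite{ZLL} allows, the $\kappa^2$ bound is false. For $n\ge\kappa^2$ the formula in (i) holds with $\kappa^3$ in place of $\kappa^2$ (Theorem~\ref{thm:main}).
\item For convex quadratic summands the bound can be improved by a power of $\kappa$ when $n$ is polynomially smaller than $\kappa^2$ (Theorem~\ref{thm:quad}). Thus (i) has no proof by quadratic examples alone.
\end{enumerate}
The table lists the resulting costs, divided by $\log(1/\varepsilon)$. Its third column is from \cite{JZ,AY}.
\begin{center}
\begin{tabular}{l|c|c|c}
Summands & Range & SVRG given $\mu,L$ & SSM and SSBB\\\hline
convex quadratic & $\kappa\le n\le\kappa^2$ & $O(n)$ & $O(n^{1/3}\kappa^{4/3}\log\kappa)$\\
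convex & $\kappa\le n\le\kappa^2$ & $O(n)$ & $\Theta(\kappa^2)$\\
possibly nonconvex & $\kappa^2\le n\le\kappa^3$ & $O(n)$ & $\Theta(\kappa^3)$
\end{tabular}
\end{center}

We know of no earlier lower bound specific to these methods. Oracle bounds for finite sums \cite{WS} give only $\Omega(n+\sqrt{n\kappa}\log(1/\varepsilon))$. The recent lower bounds for gradient descent in \cite{MC,LY,YL} concern learning rates prescribed in advance. The same factor $\kappa^2$ occurs in upper bounds for SVRG with Barzilai--Borwein learning rates \cite{Tan,LWG}. That SVRG saves a logarithmic factor when $n$ is large was shown in \cite{HLOY}.

Several of our ingredients have precedents. Convex functions with spiraling gradient curves appear in \cite{DLS,BP}. Rotating gradients are used against certain limited-memory methods in \cite{KDG}, and a logarithmic spiral is mentioned in \cite{YL}. Cycling on a Huber-type function is a standard device; see \cite{BDH} for cycles of the Barzilai--Borwein method. What is new in our main example is a wall that no iterate ever feels but every probe does, at all scales and in a fixed dimension.

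\subsection*{Background}

We minimize
\[
f(x)=\frac1n\sum_{j=1}^nf_j(x),\qquad x\in\mathbb{R}^d,
\]
and write $x^*$ for the minimizer and $\Delta(x)=f(x)-f(x^*)$. The \emph{general class} with parameters $n,\kappa$ consists of all such sums, in any dimension, for which there is a $\mu>0$ such that $f$ is $\mu$-strongly convex and each $\grad f_j$ is Lipschitz with constant $L=\kappa\mu$. This is \cite[Assumption~3.2]{ZLL}. In the \emph{convex class} each $f_j$ is also convex. Both classes are closed under multiplication by positive constants.

\begin{algorithm}[htb]
\caption{Stochastic Steffensen methods with arbitrary tuning}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x_0$, a function $\varphi:(0,\infty)\to(0,\infty)$, positive integers $K$, $m$, and $b\le n$.
\FOR{$k=0,\dots,K-1$}
\STATE For SSM let $\beta_k=1$. For SSBB let $\beta_0=-1$ and, if $k>0$,
\[
\beta_k=-\frac{\|x_k-x_{k-1}\|^2}{[\grad f(x_k)-\grad f(x_{k-1})]^\tp(x_k-x_{k-1})}.
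\]
\STATE Let $s=\beta_k\grad f(x_k)$ and $y=\grad f(x_k+s)-\grad f(x_k)$.
\STATE Let $\sigma_k=\|s\|^2/s^\tp y$, or $\sigma_k=s^\tp y/\|y\|^2$ in the quasi-Steffensen variant.
\STATE Let $\eta_k=\varphi(\sigma_k)$ and $x_{k,0}=x_k$.
\FOR{$t=0,\dots,m-1$}
\STATE Draw a uniformly random $b$-element set $S\subseteq\{1,\dots,n\}$ and let
\[
x_{k,t+1}=x_{k,t}-\eta_k\Bigl(\grad f(x_k)+\frac1b\sum_{j\in S}[\grad f_j(x_{k,t})-\grad f_j(x_k)]\Bigr).
\]
\ENDFOR
\STATE Let $x_{k+1}=x_{k,\tau_k}$ with $\tau_k$ uniform in $\{1,\dots,m\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the methods of \cite{ZLL} when $\varphi(\sigma)=c\sigma$, with $c=1/\sqrt m$ for SSM and $c=b/m$ for SSBB. We draw $\tau_k$ from $\{1,\dots,m\}$, as the proof of \cite[Theorem~3.5]{ZLL} does; the pseudocode there has $\{0,\dots,m-1\}$. If $\grad f(x_k)=0$ the iterates stay at $x_k$, and if $x_k=x_{k-1}$ we keep the previous $\beta$. Cocoercivity, Cauchy--Schwarz, and strong convexity give
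\begin{equation}\label{eq:range}
\frac1L\le\frac{s^\tp y}{\|y\|^2}\le\frac{\|s\|^2}{s^\tp y}\le\frac1\mu .
\end{equation}

\subsection*{Conventions}

We call $x_k+s$ the \emph{probe}, $\sigma_k$ the \emph{quotient}, and $\eta_k$ the \emph{learning rate}. A \emph{tuning} is a choice of $(\varphi,K,m,b)$. It may depend on $n,\kappa,\varepsilon$, but not otherwise on the problem. Its \emph{cost} is $K(n+mb)$, which counts gradients of summands up to a factor of two. It is \emph{successful} on a class if $\E\Delta(x_K)\le\varepsilon\Delta(x_0)$ for every member of the class and every $x_0$. The \emph{complexity} of a method is the least cost of a successful tuning. Implied constants are absolute, and we make no attempt to optimize them. Numbered references to \cite{ZLL} are to its November 2022 version.

\section{Hard Examples}\label{sec:examples}

The lower bound has two parts. We first construct a function on which the quotient stays within a constant factor of $1/L$ forever, although the iterates only meet curvature of order $\mu$. We then show that a tuning cannot compensate by scaling up the quotient, since it would fail on a univariate problem.

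\subsection{A spiral inside a stiff cone}\label{sec:spiral}

The mechanism is visible in the regularized squared hinge loss
\[
f(x)=\tfrac12x^2+\tfrac{\kappa-1}{2}(1-x)_+^2,\qquad x_0=4 .
\]
While the iterates of SSBB lie in $[2,4]$, we have $\beta_k=-1$. The probe lands at $0$, beyond the hinge, and $\sigma_k=x_k/(x_k+\kappa-1)\le4/\kappa$. The effect ends when the iterates reach the hinge. To make it permanent, we let them turn away from the wall continually.

Identify $\mathbb{R}^3$ with $\mathbb{R}\times\mathbb{C}$ and write $x=(u,w)$. For $u>0$ let $u^{1+\ii}=ue^{\ii\log u}$. Fix a smooth compactly supported $\chi:\mathbb{C}\to\mathbb{R}$ with $\chi(p)=\re((1-\ii)\bar p)$ for $|p|\le1$. Put
\[
\psi(u,w)=u^2\chi(w/u^{1+\ii})\quad\text{for }u>0,\qquad\psi(u,w)=0\quad\text{for }u\le0 .
\]
Since $\chi$ has compact support, $\psi$ is smooth away from the origin. For $t>0$ we have $\psi(tu,t^{1+\ii}w)=t^2\psi(u,w)$, and the map $(u,w)\mapsto(tu,t^{1+\ii}w)$ is $t$ times a rotation. Hence $\psi(x)=O(\|x\|^2)$, $\grad\psi(x)=O(\|x\|)$, and $\|\grad^2\psi\|$ is bounded by its maximum $B$ on the unit sphere. It follows that $\psi$ is $C^1$, that $\grad\psi(0)=0$, and that $\grad\psi$ is $B$-Lipschitz on $\mathbb{R}^3$.

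Let $\delta=1/300$, and let $\alpha>0$ be a small absolute constant with $\alpha B\le1/2$ and $4\alpha^2\le\delta$. One more restriction on $\alpha$ is made in the next proof. The function
\[
f_0(u,w)=\tfrac12u^2+|w|^2-\alpha\psi(u,w)
\]
is $\frac12$-strongly convex with $\frac52$-Lipschitz gradient, and its minimum is $f_0(0)=0$. Define a tube and a closed convex cone containing it by
\[
\mathcal{T}=\{(u,\alpha qu^{1+\ii}):u>0,\ |q-1|\le\delta\},\qquad
\Gamma=\{(u,w):|w|\le\alpha(1+\delta)u\}.
\]
Near $\mathcal{T}$ we have $|w|<u$, so $\psi=\re((1-\ii)\bar wu^{1+\ii})$. Differentiating gives, at $x=(u,\alpha qu^{1+\ii})\in\mathcal{T}$,
\begin{equation}\label{eq:grad}
\grad f_0(x)=\bigl(\gamma u,\ \alpha(2q-1+\ii)u^{1+\ii}\bigr),\qquad\gamma=1-2\alpha^2\re q .
\end{equation}
In particular $|\gamma-1|\le\delta$ and $\|\grad f_0(x)\|\le2u$.

\begin{lemma}[The tube is invariant]\label{lem:tube}
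If $\alpha$ is small enough, there is an absolute constant $\eta_*\in(0,1/10]$ with the following property. For $x=(u,w)\in\mathcal{T}$ and $0<\eta\le\eta_*$, the point $(u',w')=x-\eta\grad f_0(x)$ lies in $\mathcal{T}$ and satisfies $e^{-2\eta}u\le u'<u$.
\end{lemma}

\begin{proof}
Let $\eta\le1/10$. By \eqref{eq:grad}, $u'=(1-\eta\gamma)u$, which gives the bounds on $u'$. Also $w'=\alpha q'(u')^{1+\ii}$ with
\[
q'=\bigl(q-\eta(2q-1+\ii)\bigr)(1-\eta\gamma)^{-1-\ii}.
\]
Taylor expansion gives $(1-\eta\gamma)^{-1-\ii}=1+(1+\ii)\eta+O(\eta\alpha^2+\eta^2)$. Therefore
\[
q'-1=\bigl(1-(1-\ii)\eta\bigr)(q-1)+O(\eta\alpha^2+\eta^2).
\]
Since $|1-(1-\ii)\eta|\le1-\eta/2$, there is an absolute constant $C$ with
\[
|q'-1|\le(1-\eta/2)\delta+C\eta(\alpha^2+\eta).
\]
This is at most $\delta$ once $C\alpha^2\le\delta/4$ and $C\eta_*\le\delta/4$.
\end{proof}

From now on $\alpha$ is fixed. The tube winds along the boundary of $\Gamma$, so the search line through any of its points leaves $\Gamma$ in both directions.

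\begin{lemma}[Probes leave the cone]\label{lem:probe}
Let $x\in\mathcal{T}$, $|\beta|\ge1/4$, and $s=\beta\grad f_0(x)$. Then $\dist(x+s,\Gamma)\ge\alpha\|s\|/88$.
\end{lemma}

\begin{proof}
Write $x=(u,\alpha qu^{1+\ii})$ and $x+s=(\hat u,\hat w)$. By \eqref{eq:grad},
\[
\hat u=(1+\beta\gamma)u,\qquad
\hat w=\alpha u^{1+\ii}\bigl(1+\beta+\ii\beta+(1+2\beta)(q-1)\bigr).
\]
We have $|1+\beta|\le5|\beta|$ and $|1+2\beta|\le6|\beta|$, so
\[
\frac{|\hat w|}{\alpha u}\ge|1+\beta+\ii\beta|-6\delta|\beta|,\qquad
(1+\delta)\frac{\hat u}{u}\le|1+\beta|+7\delta|\beta| .
\]
Moreover $|1+\beta+\ii\beta|-|1+\beta|\ge\beta^2/(2|1+\beta|+|\beta|)\ge|\beta|/11$. Hence
\[
|\hat w|-\alpha(1+\delta)\hat u\ge\Bigl(\frac1{11}-\frac{13}{300}\Bigr)\alpha u|\beta|\ge\frac{\alpha u|\beta|}{22}\ge\frac{\alpha\|s\|}{44}.
\]
The function $(u,w)\mapsto|w|-\alpha(1+\delta)u$ is $2$-Lipschitz and nonpositive on $\Gamma$, and the claim follows.
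\end{proof}

We now add the wall. For $\kappa\ge10$ let
\begin{equation}\label{eq:hard}
f_1=\dots=f_n=f=f_0+\frac{\kappa-5}{4}\dist(\,\cdot\,,\Gamma)^2,\qquad x_0=(1,\alpha)\in\mathcal{T}.
\end{equation}
The gradient of $\frac12\dist(\,\cdot\,,\Gamma)^2$ at $z$ is $z-Pz$, where $P$ is the projection onto $\Gamma$. This gradient is monotone, $1$-Lipschitz, and zero on $\Gamma$. So \eqref{eq:hard} is in the convex class with $\mu=1/2$ and $L=\kappa/2$, its minimum is $f(0)=0$, and $\grad f=\grad f_0$ on $\Gamma$. Set
\[
C_0=4(88/\alpha)^2,\qquad\kappa_0=2C_0/\eta_* .
\]

\begin{proposition}[Slow convergence]\label{prop:slow}
Let $\kappa\ge\kappa_0$. Run SSM or SSBB on \eqref{eq:hard} with either quotient and any inner loop and batch sizes, which may vary with $k$. Suppose that $0<\eta_k\le c_k\sigma_k$ with $c_k\le2$. Then on every sample path $\sigma_k\le C_0/\kappa$ for all $k$, and
\[
\Delta(x_K)\ge\frac1{10}\exp\Bigl(-\frac{4C_0}{\kappa}\sum_{k<K}c_k\tau_k\Bigr)\Delta(x_0).
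\]
\end{proposition}

\begin{proof}
Suppose that $x_0,\dots,x_k\in\mathcal{T}$. At these points $\grad f$ equals $\grad f_0$, which is $\frac52$-Lipschitz. So $|\beta_k|\ge2/5$ for both methods. Let $z=x_k+s$ be the probe. Since $x_k\in\Gamma$, we have $(z-Pz)^\tp(Pz-x_k)\ge0$. Monotonicity of $\grad f_0$ and Lemma~\ref{lem:probe} now give
\[
s^\tp y\ge\frac{\kappa-5}{2}(z-Pz)^\tp(z-x_k)\ge\frac\kappa4\dist(z,\Gamma)^2\ge\frac{\kappa}{C_0}\|s\|^2 .
\]
By \eqref{eq:range}, either quotient is at most $C_0/\kappa$, and so $\eta_k\le\eta_*$. As the summands are equal, the inner loop is gradient descent. By Lemma~\ref{lem:tube} it stays in $\mathcal{T}$, which completes the induction.

The same lemma shows that the first coordinate of $x_K$ is at least $\exp(-2\sum_k\eta_k\tau_k)$. It remains to use $f(u,w)\ge u^2/4$ and $f(x_0)\le\frac54\|x_0\|^2\le\frac52$.
\end{proof}

On this example the Barzilai--Borwein step size stays in $[2/5,2]$ and describes the curvature along the path correctly. The Steffensen correction replaces it by a number that is smaller by a factor of order $\kappa$. The proof uses only $|\beta_k|\ge1/4$, so the sign of $\beta_k$ and the choice between the two Barzilai--Borwein formulas are immaterial.

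\subsection{Noise that the quotient cannot see}\label{sec:noise}

Let $h>0$, let $a_1,\dots,a_n$ have mean $1$, and take
\begin{equation}\label{eq:noise}
f_j(x)=\tfrac12ha_jx^2,\qquad f(x)=\tfrac12hx^2 .
\end{equation}
Every quotient equals $1/h$, whatever the $a_j$ are. Put $c=h\eta_k$, and let $v$ be the variance of the minibatch mean $b^{-1}\sum_{j\in S}a_j$. By homogeneity,
\[
\E[\Delta(x_{k+1})\mid x_k]=\rho\,\Delta(x_k)
\]
for a number $\rho$ that depends only on $c$, $m$, $b$, and the $a_j$.

\begin{lemma}[Growth of the variance]\label{lem:growth}
We always have $\rho\ge m^{-1}\sum_{t=1}^m(1-c)^{2t}$. If $c<2$, $cv\ge6$, and $mc\ge24$, then $\rho\ge e^{mc/4}$.
\end{lemma}

\begin{proof}
Take $x_k=1$ and write $z_t=x_{k,t}$. With $\bar a_t$ the $t$th minibatch mean,
\[
z_{t+1}=(1-c)z_t-c(\bar a_t-1)(z_t-1).
\]
Thus $\E z_t=(1-c)^t$, and $W_t=\Var z_t$ satisfies
\[
W_{t+1}=GW_t+c^2v\bigl(1-(1-c)^t\bigr)^2,\qquad G=(1-c)^2+c^2v .
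\]
Since $\rho=m^{-1}\sum_{t=1}^m[(1-c)^{2t}+W_t]$, the first claim follows.

Under the further hypotheses, $e^c\le1+4c\le G\le1+c^2v$. Let $t_0=\lceil2/c\rceil$, so that $ct_0\le4$. If $c\le1$ and $t\ge t_0$, then $(1-(1-c)^t)^2\ge1/3$, and hence $W_{t+1}+\frac13\ge G(W_t+\frac13)$. If $1<c<2$, then $t_0=2$, $W_2=c^4v\ge1$, and $W_{t+1}\ge GW_t$. In both cases
\[
W_t\ge\tfrac13(G^{t-t_0}-1)\ge\tfrac13(e^{ct-4}-1),\qquad t\ge t_0 .
\]
At least half of the indices $t\in\{1,\dots,m\}$ satisfy $t\ge m/2\ge t_0$. Therefore $\rho\ge(e^{mc/2-4}-1)/6$, which is at least $e^{mc/4}$ when $mc\ge24$.
\end{proof}

\begin{proposition}[Limit on the damping factor]\label{prop:noise}
Let $\kappa\ge4$. Put $V=\min\{n,\kappa\}$ for the convex class and $V=\min\{n,\kappa^2\}$ for the general class. There are $a_1,\dots,a_n$ such that \eqref{eq:noise} is in the class for all $h>0$ and, for all $c,m,b$, at least one of the following holds:
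\begin{enumerate}[\upshape (a)]
\item $c\ge2$ and $\rho\ge1$;
\item $\rho\ge e^{mc/4}$;
\item $c<2$ and $mc\le48(n+mb)/V$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the convex class let $r=\lceil n/\kappa\rceil$ of the $a_j$ equal $n/r\le\kappa$ and let the others vanish. Their variance is $n/r-1$. For the general class let $\lfloor n/2\rfloor$ of them equal $\kappa$, as many equal $2-\kappa$, and any remaining one equal $1$. In both cases the variance of the $a_j$ is at least $V/4$ when $n\ge2$. Sampling without replacement multiplies it by $(n-b)/(b(n-1))$, so $v\ge V/(8b)$ whenever $b\le n/2$.

If $c\ge2$, Lemma~\ref{lem:growth} gives (a). Suppose that $c<2$ and that (b) fails. By the same lemma, one of three things happens. If $mc<24$, then $mc<24n/V$. If $b>n/2$, then $mc<2m<4mb/V$. Otherwise $b\le n/2$ and $cv<6$, so that $mc<48mb/V$. Each case gives (c).
\end{proof}

\subsection{A cycle without noise}\label{sec:cycle}

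The probe of SSM points uphill and can miss a stiff region ahead. For this method no noise is needed.

\begin{proposition}[Cycling of SSM]\label{prop:cycle}
Let $\kappa>1$ and $h>0$, and suppose that $c=h\varphi(1/h)\ge2/\kappa$. There are a univariate problem in the convex class with equal summands and a point $x_0\ne x^*$ such that SSM satisfies $\Delta(x_k)\ge\Delta(x_0)$ for all $k$, on every sample path.
\end{proposition}

\begin{proof}
If $c\ge2$, take $f(x)=hx^2/2$. Otherwise take the even function with
\[
f'(x)=h\bigl(x+(\kappa-1)\max\{-1,\min\{1,x\}\}\bigr),
\]
and start at $x_0=c(\kappa-1)/(2-c)\ge1$. The probe from $\pm x_0$ moves away from the origin, so $\sigma_k=1/h$ and $\eta_k=c/h$. Each inner step sends $\pm x_0$ to $\mp x_0$.
\end{proof}

\section{Complexity Analysis}\label{sec:complexity}

We begin with the upper bound. The argument is that of Johnson and Zhang \cite{JZ}, and for the convex class the conclusion is essentially \cite[Corollary~3.7]{ZLL}. We include it so that both classes are covered.

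\begin{lemma}[Upper bound]\label{lem:upper}
Let $Q=\kappa^2$ for the convex class and $Q=\kappa^3$ for the general class. Take $b=1$, $m\ge4Q$, and $\varphi(\sigma)=c\sigma$ with $c=\kappa/(2\sqrt{Qm})$. Then Algorithm~\ref{alg} satisfies
\[
\E\Delta(x_{k+1})\le8\sqrt{Q/m}\;\E\Delta(x_k).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\mu Q/\kappa$. We have
\[
\frac1n\sum_j\|\grad f_j(x)-\grad f_j(x^*)\|^2\le2\Lambda\Delta(x).
\]
For convex summands $\Lambda=L$ and this is the standard inequality of \cite{JZ}. In general it follows from $L^2\|x-x^*\|^2\le2L^2\Delta(x)/\mu$.

Condition on the history up to $x_k$ and write $\eta=\eta_k$. Given $x_{k,t}$, the search direction has mean $\grad f(x_{k,t})$ and second moment at most $4\Lambda[\Delta(x_{k,t})+\Delta(x_k)]$. By convexity of $f$,
\[
\E\|x_{k,t+1}-x^*\|^2\le\E\|x_{k,t}-x^*\|^2-(2\eta-4\Lambda\eta^2)\E\Delta(x_{k,t})+4\Lambda\eta^2\Delta(x_k).
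\]
By \eqref{eq:range}, $c/L\le\eta\le c/\mu$, so $4\Lambda\eta\le2\sqrt{Q/m}\le1$. Sum over $t=0,\dots,m$, adding one virtual inner step, and use $\|x_k-x^*\|^2\le2\Delta(x_k)/\mu$. This gives
\[
\E\Delta(x_{k+1})\le\Bigl(\frac{2}{\mu\eta m}+8\Lambda\eta\Bigr)\Delta(x_k)\le\Bigl(\frac{2\kappa}{cm}+\frac{8Qc}{\kappa}\Bigr)\Delta(x_k)=8\sqrt{Q/m}\,\Delta(x_k).\qedhere
\]
\end{proof}

\subsection{Complexity under the best tuning}

\begin{theorem}[Exact complexity of SSM and SSBB]\label{thm:main}
Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/100$. With either quotient, the complexity of Algorithm~\ref{alg} is
\begin{equation}\label{eq:main}
\Theta\Bigl(n+\frac{n\log(1/\varepsilon)}{\log(1+n/Q)}\Bigr)
\end{equation}
in each of the following cases:
\begin{enumerate}[\upshape (a)]
\item SSM on the convex class, with $n\ge1$ and $Q=\kappa^2$;
\item SSBB on the convex class, with $n\ge\kappa$ and $Q=\kappa^2$;
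\item SSM or SSBB on the general class, with $n\ge\kappa^2$ and $Q=\kappa^3$.
\end{enumerate}
For the values of $n$ omitted in (b) and (c), the complexity is $\Omega(n\kappa\log(1/\varepsilon))$. All lower bounds hold already in dimension at most three.
\end{theorem}

\begin{proof}
For the upper bound, take $m=\lceil256(n+Q)\rceil$ in Lemma~\ref{lem:upper}. The contraction factor is then at most $(4+4n/Q)^{-1/2}$, so the cost is
\[
O\Bigl((n+Q)\Bigl(1+\frac{\log(1/\varepsilon)}{\log(4+4n/Q)}\Bigr)\Bigr).
\]
This is of the order \eqref{eq:main}, as one sees by treating $n\le Q$ and $n\ge Q$ separately.

For the lower bound, fix a successful tuning and put $N=n+mb$. Let $V=\kappa$ in case (a), and otherwise let $V$ be as in Proposition~\ref{prop:noise}. Put $Q=\kappa V$. This agrees with the statement in (a)--(c) and equals $n\kappa$ for the omitted values of $n$. We claim that
\begin{equation}\label{eq:phi}
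\varphi(\sigma)\le\bar c\,\sigma\quad\text{for all }\sigma>0,\qquad\text{where }\bar c=\min\Bigl\{2,\frac{48N}{mV}\Bigr\}.
\end{equation}
Given $\sigma$, take $h=1/\sigma$ and $c=\varphi(\sigma)/\sigma$. In case (a), Proposition~\ref{prop:cycle} shows that $c<2/\kappa\le\bar c$. In the other cases, success on \eqref{eq:noise} means $\rho^K\le\varepsilon<1$. Only the last alternative of Proposition~\ref{prop:noise} is then possible, and \eqref{eq:phi} follows.

Now run the same tuning on \eqref{eq:hard}. Put $\nu=4C_0\bar c/\kappa$ and note that $\nu\le4\eta_*\le1$. By Proposition~\ref{prop:slow} and the independence of the $\tau_k$,
\[
\varepsilon\ge\tfrac1{10}\bigl(\E e^{-\nu\tau_0}\bigr)^K .
\]
We have $\E e^{-\nu\tau_0}\ge(1+\nu m)^{-2}$. Indeed, if $\nu m\le2$, then already $e^{-\nu m}\ge(1+\nu m)^{-2}$. If $\nu m\ge2$, then
\[
\E e^{-\nu\tau_0}=\frac{1-e^{-\nu m}}{m(e^\nu-1)}\ge\frac1{4\nu m}\ge(1+\nu m)^{-2}.
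\]
Also $\nu m\le C_1N/Q$ with $C_1=192C_0$. Since $\varepsilon\le1/100$, we obtain
\[
\tfrac12\log(1/\varepsilon)\le\log\frac1{10\varepsilon}\le2K\log(1+C_1N/Q)\le2C_1K\log(1+N/Q).
\]
The function $N\mapsto N/\log(1+N/Q)$ is increasing and $N\ge n$. Hence
\[
KN\ge\frac{n\log(1/\varepsilon)}{4C_1\log(1+n/Q)}\ge\frac{Q\log(1/\varepsilon)}{4C_1}.
\]
Finally $KN\ge n$, because $K\ge1$.
\end{proof}

In cases (a) and (b) the optimal order is attained with $c=1/(2\sqrt m)$. So the damping factor $1/\sqrt m$ of \cite{ZLL} has an optimal order.

The examples for case (a) have equal summands and behave badly on every sample path. The lower bound for SSM therefore holds for any inner loop that reduces to gradient descent when the summands are equal. Taking $n=m=1$, it shows that the deterministic Steffensen method of \cite{ZLL} needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations in the worst case, however it is damped.

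\medskip
\noindent\textbf{Remark:} The proof of \cite[Corollary~3.7]{ZLL} uses a variance bound from \cite{XZ} that needs convex summands, although convexity is not among the stated hypotheses. Case (c) shows that it cannot be dropped. For a concrete instance take $f_1(x)=50x^2$ and $f_2(x)=-49x^2$, so that $\kappa=100$, with $b=1$, $m=10^6$, and $c=1/\sqrt m$. The corollary would give a contraction factor below $0.84$. But $cv=9.801$ and $mc=1000$, so by Lemma~\ref{lem:growth} the expected gap grows by more than $e^{249}$ per outer iteration, with either range for $\tau_k$.

\subsection{Complexity under a schedule}

One might hope to do better by mixing aggressive outer iterations with cautious ones that repair the damage. The same examples rule this out for prescribed schedules with damping at most $1/2$.

\begin{theorem}[Lower bound for schedules]\label{thm:schedule}
Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/100$, and let $V$ be as in Proposition~\ref{prop:noise}. Suppose that outer iteration $k$ of SSM or SSBB uses $m_k$, $b_k$, and $\eta_k=c_k\sigma_k$, where $m_k$, $b_k$, and $c_k\in(0,1/2]$ are prescribed in advance. If this schedule is successful on the class, then
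\[
\sum_{k<K}(n+m_kb_k)=\Omega\bigl(\kappa V\log(1/\varepsilon)\bigr).
\]
\end{theorem}

\begin{proof}
Put $N_k=n+m_kb_k$, and let $\rho_k$ be the factor for outer iteration $k$ on the example of Proposition~\ref{prop:noise}. Since $c_k\le1/2$, Lemma~\ref{lem:growth} gives $\rho_k\ge e^{-3m_kc_k}$. By Proposition~\ref{prop:noise}, either $\log\rho_k\ge m_kc_k/4$ or $m_kc_k\le48N_k/V$. In both cases
\[
\log\rho_k\ge\frac{m_kc_k}{4}-\frac{156N_k}{V}.
\]
Success requires $\sum_k\log\rho_k\le0$, so $\sum_km_kc_k\le624\sum_kN_k/V$. On the other hand, Proposition~\ref{prop:slow} and $\tau_k\le m_k$ show that success requires $\sum_km_kc_k\ge\kappa\log(1/\varepsilon)/(8C_0)$.
\end{proof}

\section{Quadratic Objectives}\label{sec:quad}

On a quadratic the quotient does not depend on $\beta_k$, so SSM and SSBB coincide for a given tuning. A small quotient now certifies that the gradient has stiff components, and the next outer iteration removes them unless its own noise puts them back. This leads to a better bound.

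\begin{theorem}[Improved complexity for quadratics]\label{thm:quad}
Let $\kappa\ge2$, and let $f$ be in the convex class with quadratic summands. Run Algorithm~\ref{alg} with $\sigma_k=\|s\|^2/s^\tp y$, $\varphi(\sigma)=\sigma/(8\kappa)$, $b=1$, and $m\ge64\kappa$. Then
\[
\E\Delta(x_K)\le2^{1-rK}\Delta(x_0),\qquad r=\frac{p}{4\log\kappa},\qquad p=\frac19\min\Bigl\{1,\frac{m^{2/3}}{\kappa^{4/3}}\Bigr\}.
\]
With $m=\lceil64(n+\kappa)\rceil$, the cost of reaching accuracy $\varepsilon\le1/2$ is
\[
O\bigl((n+(n+\kappa)^{1/3}\kappa^{4/3})\log\kappa\,\log(1/\varepsilon)\bigr).
\]
\end{theorem}

\begin{proof}
The iterates are unaffected by rescaling $f$, so we may assume that $\mu=1$ and $x^*=0$. Let $A_j$ and $A$ be the Hessians of $f_j$ and $f$, so that $0\preceq A_j\preceq\kappa I$ and $I\preceq A\preceq\kappa I$. Put $M_l(x)=x^\tp A^lx$. Then $M_1=2\Delta$ and $M_1\le M_2\le M_3\le\kappa^2M_1$.

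Condition on $x=x_k\ne0$ and write $M_l=M_l(x)$. The quotient is $M_2/M_3$. With
\[
\eta=\eta_k,\qquad\theta=\frac{m}{8\kappa}\ge8,\qquad T=m\eta=\frac{\theta M_2}{M_3},
\]
we have $\eta\kappa\le1/8$. Let $\langle\,\cdot\,\rangle$ denote the average over $t=1,\dots,m$.

If $j_t$ is the index drawn at step $t$, the inner loop is
\[
x_{k,t+1}=(I-\eta A)x_{k,t}-\eta\xi_t,\qquad\xi_t=(A_{j_t}-A)(x_{k,t}-x).
\]
The $\xi_t$ are martingale differences with $\xi_0=0$. Since $A_j^2\preceq\kappa A_j$, they satisfy $\E\|\xi_t\|^2\le\kappa\,\E M_1(x_{k,t}-x)$. Write $x_{k,t}=z_t+e_t$, where $z_t=(I-\eta A)^tx$ is the mean, and put
\[
D=M_1-\langle M_1(z_t)\rangle,\qquad F=\langle\E M_1(e_t)\rangle .
\]
We use the matrix inequality
\begin{equation}\label{eq:geom}
\sum_{t\ge0}A(I-\eta A)^{2t}\preceq\eta^{-1}I .
\end{equation}
Together with the orthogonality of the $\xi_t$, it gives
\[
F\le\frac\eta m\sum_{t<m}\E\|\xi_t\|^2\le\eta\kappa\bigl(\langle M_1(z_t-x)\rangle+F\bigr)\le\eta\kappa(D+F).
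\]
The last step uses $(1-a)^2\le1-a^2$ for $a\in[0,1]$ in each eigendirection. Thus $F\le2\eta\kappa D\le D/4$. By \eqref{eq:geom} again, $\langle M_3(z_t)\rangle\le M_2/T=M_3/\theta$. Therefore
\begin{equation}\label{eq:two}
\E M_1(x_{k+1})\le M_1-\tfrac34D,\qquad
\E M_3(x_{k+1})\le M_3/\theta+2\eta\kappa^3D .
\end{equation}

Consider the potential $\Psi=M_1^{1-r}M_3^r$. By H\"older's inequality,
\[
\E\Psi(x_{k+1})\le\bigl(\E M_1(x_{k+1})\bigr)^{1-r}\bigl(\E M_3(x_{k+1})\bigr)^r .
\]
Suppose first that $D\ge pM_1$. Then $\E M_1(x_{k+1})\le e^{-3p/4}M_1$, and consequently $\E M_3(x_{k+1})\le\kappa^2e^{-3p/4}M_3$. Hence
\[
\E\Psi(x_{k+1})\le e^{-3p/4}\kappa^{2r}\Psi(x)=\kappa^{-r}\Psi(x)\le2^{-r}\Psi(x).
\]
Suppose instead that $D<pM_1$. For $t\ge m/2$ we have $M_1(z_t)\le e^{-T}M_1\le M_1/(1+T)$. So $D\ge TM_1/(2+2T)$, which forces $T\le4p$. Using $M_1\le M_2=TM_3/\theta$, we get
\[
2\eta\kappa^3D\le\frac{2T^2p\kappa^3}{m\theta}M_3\le\frac{256p^3\kappa^4}{m^2}M_3\le\frac38M_3 .
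\]
By \eqref{eq:two}, $\E M_3(x_{k+1})\le M_3/2$ and $\E M_1(x_{k+1})\le M_1$. Again $\E\Psi(x_{k+1})\le2^{-r}\Psi(x)$.

Finally $M_1\le\Psi\le\kappa^{2r}M_1\le2M_1$, which gives the rate. The cost bound follows from $K=O(r^{-1}\log(1/\varepsilon))$.
\end{proof}

For $n=\lceil\kappa\rceil$ this is $O(\kappa^{5/3}\log\kappa\,\log(1/\varepsilon))$, against $\Theta(\kappa^2\log(1/\varepsilon))$ on the whole convex class.

\section{Conclusion}

For convex summands and $\kappa\le n\le\kappa^2$, the complexity bound of \cite{ZLL} cannot be improved by retuning the stochastic Steffensen methods or by transforming their quotient. Their probes are long enough to measure curvature in places that the iterates never visit. On least squares problems this cannot happen, and the same methods are provably faster.

Some questions are not settled here. For SSBB with convex summands and $n<\kappa$, our bounds $n\kappa\log(1/\varepsilon)$ and $\kappa^2\log(1/\varepsilon)$ do not match. The example of Section~\ref{sec:noise} shows failure in expectation only, so the bounds that rely on it are not claimed for guarantees in probability. We do not know the optimal exponent in Theorem~\ref{thm:quad}. Finally, our examples do not cover probes chosen adaptively to be much shorter than $\|\grad f(x_k)\|/\mu$, and shortening the probe is a natural way to try to improve the methods.

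\end{document}
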